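# Valuing Experts Without a Second Sample: Convex Models of Independent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice wants Bob to forecast $n$ independent binary events, each of which she will observe once. She knows only that the vector of their probabilities lies in a closed convex set $K$. She seeks one contract, with bounded payments, that is accepted by an expert who knows this vector and rejected by an expert who is substantially unsure of it, whatever his prior. Babaioff, Blumrosen, Lambert and Reingold observed that a second independent sample of an event permits screening under every non-trivial prior. We ask which sets $K$ can replace the second sample.

The answer is governed by one geometric quantity. Let $\beta$ be the largest average half-width of an axis-parallel box, centered in $K$, whose random vertex is within expected Euclidean distance one of $K$. Alice can screen out root-mean-square uncertainty of order $\sqrt{\beta\log n}$, in randomized polynomial time given projections onto $K$. Conversely, if the probabilities are bounded away from zero and one, and $\beta$ exceeds a constant multiple of $n^{-1/2}$, she cannot screen out uncertainty of order $\beta$. Examples show that both the quadratic gap and a logarithmic factor are unavoidable. We also prove a dimension-free version for approximate models and approximately informed experts.

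## 1 Introduction

Alice is about to observe $n$ independent binary events, for instance whether each of $n$ borrowers defaults. Bob says that he knows the vector $p\in[0,1]^n$ of their probabilities. Alice would like a contract that Bob signs if this is true and declines if he is unsure of $p$. She does not know what an unsure Bob believes, so one contract must work against all priors.

With no assumption on $p$ she cannot succeed. Suppose that Bob thinks each $p_i$ is $1/4$ or $3/4$, according to independent coin flips. He expects exactly the same outcomes as an expert who knows that every $p_i$ is $1/2$.

Babaioff, Blumrosen, Lambert and Reingold [5] traced impossibilities of this kind to convexity of the set of outcome distributions. They also found an escape: if an event is sampled twice independently, screening is possible under every non-trivial prior. In our notation, two samples amount to the assumption $p_1=p_2$, $p_3=p_4$, and so on.

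Exact repetition is rarely available. More often Alice knows that certain events have similar probabilities, or that $p$ satisfies linear relations or shape constraints. Which such assumptions can stand in for a second sample?

**Our Approach** We treat all assumptions of the form $p\in K$, where $K$ is closed and convex. The corresponding set of outcome distributions is usually not convex, since a mixture of product distributions need not be a product distribution.

The obstacle in the example above is an axis-parallel box inside $K$. Such a box lets Bob be ignorant about each event separately. Bob could also hold complicated correlated beliefs, and one might expect these to create many other obstacles. We show that, up to a square root and a logarithm, they do not. If any belief defeats Alice, then $K$ nearly contains a box.

### 1.1 Screening in an Exact Model

The *screening radius* $\varepsilon^*(K)$ is the least root-mean-square uncertainty that a contract with payments in $[-1,1]$ can screen out with a constant margin. The *box width* $\beta(K)$ is the largest average half-width of a box, centered in $K$, whose random vertex lies within expected distance one of $K$. This distance is not normalized: the whole cube has diameter $\sqrt n$.

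Our main result (Theorem 3) is that for every closed convex $K\subseteq[\kappa,1-\kappa]^n$,
$$
\frac{\kappa}{320}\Big(\beta(K)-\frac{160}{\sqrt n}\Big)\;\le\;\varepsilon^*(K)\;\le\;1000\sqrt{\beta(K)\ln(8n)} .
$$
The upper bound holds for every closed convex $K\subseteq[0,1]^n$. Thus, for fixed $\kappa>0$, the screening radius is polynomially small in $n$ if and only if the box width is. We have not optimized constants.

The upper bound is the main contribution, and its proof is constructive. Alice solves a convex program that inflates a box around Bob's report until $K$ resists. The optimality conditions say that $K$ then pushes back with at least a prescribed force in almost every coordinate. By projecting onto $K$, she turns this resistance into a substitute for a second sample of each event, computed from the outcomes of the other events. She then correlates each outcome with its substitute. Reverse hypercontractivity shows that, for an informed expert, the resistance is present for most outcomes and not merely on average.

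#### 1.1.1 Examples

The following bounds are instances of Observation 11.

- **Matched pairs.** Let $R=\mathbb E\sup_{p\in K}\sum_j\sigma_j(p_{2j-1}-p_{2j})$, where the $\sigma_j$ are uniform random signs. Then $\beta(K)\le 2R/n+2/\sqrt n$. Exact second samples give $R=0$. It also suffices that the differences within pairs are small on average, or are monotone in $j$. The level of each pair may be arbitrary.
- **Linear models.** If $K$ lies in a translate of a subspace whose leverage scores are all at most $1-\theta$, then $\beta(K)\le 1/(\theta\sqrt n)$. The dimension may be proportional to $n$.
- **Learnable models.** We always have $\beta(K)\le \frac1n\mathbb E\sup_{p\in K}\langle\sigma,p\rangle+1/\sqrt n$.

In the first two examples Alice generally cannot learn $p$, even after seeing all the outcomes. The expert then knows something that her data cannot supply, and yet she can check it.

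The geometry explains the difference. The fat-shattering dimension, which governs uniform learning [2], asks whether a coordinate *projection* of the convex set $K$ contains a large box. Screening asks whether $K$ *itself* nearly does.

### 1.2 Screening in an Approximate Model

Alice may trust $K$ only up to a root-mean-square error $\delta$. As in [5], she may also wish to hire experts whose signals are slightly inaccurate. We accommodate signal errors up to $2^{-10}\delta^6$.

For $\delta\ge\max\{n^{-1/2},50/n\}$, the same characterization holds with boxes measured at distance $\delta\sqrt n$, and with $\log(1/\delta)$ in place of $\log n$ (Theorem 14). The lower bound again assumes probabilities bounded away from zero and one.

### 1.3 Related Work

Sandroni [20] showed that finite-horizon tests which pass the truth can be passed in ignorance. Olszewski and Sandroni [18] proved the analogue for contracts. Dwork et al. [10] study the same difficulty for individual probabilities. Restricting the possible distributions can restore testability [1, 5, 19].

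The general criteria of Pomatto [19] and of Larsson, Ruf and Ramdas [14] descend from the theorem of Kraft and Le Cam. They involve total variation distances to mixtures, which in our setting are distributions on $2^n$ points. For convex models we replace the search over mixtures by a condition on $n$ side lengths.

Two independent observations are used to elicit or certify expertise in [4, 5, 12]. Chhor and Carpentier [8] find sharp local rates for testing an unrestricted Bernoulli vector from two or more samples.

The closest technical work concerns linear regression with unknown noise variances. Kline, Saggio and Sølvsten [13] use leave-one-out predictions in the role of a second sample when all leverages are below one. Anatolyev and Sølvsten [3] build tests on this idea. Our statistic is a nonlinear relative of theirs, and the linear example above is essentially covered by their method. Derivatives of a convex projection appear as generalized degrees of freedom in [15]. To our knowledge, the test for arbitrary convex sets and the resulting characterization are new.

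Priors on the vertices of a box are a classical source of lower bounds [11], and our lower bound uses them in the standard way. Inscribed boxes govern Gaussian estimation over orthosymmetric, quadratically convex sets [9]. We assume no symmetry. Gaussian testing under convex constraints [11, 21] behaves differently from our problem, because a known noise variance makes even a full box detectable.

**Organization** Section 2 gives the model. Section 3 proves the characterization and examines its tightness. Section 4 treats approximate models. Supporting proofs are in Appendix A.

## 2 Model and Preliminaries

A *model* is a nonempty closed convex set $K\subseteq[0,1]^n$. Nature fixes $p\in K$. The outcome $Y\in\{0,1\}^n$ has independent coordinates with means $p_i$, and we denote its law by $P_p$.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for Euclidean distance, and $r(p,q)=\|p-q\|/\sqrt n$. Note that $\|p-q\|_1/n\le r(p,q)$. The coordinatewise product is $a\circ z$, and $\sigma$ is always uniform on $\{-1,1\}^n$.

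**Contracts and Payoffs** A contract is a function $\Pi:K\times\{0,1\}^n\to[-1,1]$. If Bob accepts and reports $q$, he receives $\Pi(q,Y)$. If he rejects, he receives zero. Bob is risk neutral, so Alice may randomize the payment. The contract is *strictly proper* if, for every $p\in K$, the report $p$ uniquely maximizes the expected payment under $P_p$.

**Definition 1.** *A belief $\mu$ over probability vectors is* $\varepsilon$-uninformed *if $\mu\{p:r(p,q)\le\varepsilon\}\le 1/10$ for every $q\in K$. A contract* $\varepsilon$-screens *if:*

1. *for every $p\in K$, some report earns at least $1/2$ in expectation under $P_p$;*
2. *under every $\varepsilon$-uninformed belief on $K$, every report earns at most $-1/2$ in expectation.*

*The* screening radius *$\varepsilon^*(K)$ is the infimum of the $\varepsilon$ for which such a contract exists.*

Always $\varepsilon^*(K)\le1$. Compared with an informed expert, an $\varepsilon$-uninformed Bob loses at least $0.9\varepsilon^2$ per event in expected squared error. The screening radius therefore measures how valuable the missing knowledge must be before Alice can detect its absence.

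**Boxes** We measure the boxes that nearly fit in $K$ as follows.

**Definition 2.** *For $q\in K$ and $1\le\Delta\le\sqrt n$, let*
$$
\beta_\Delta(K,q)=\max\Big\{\frac1n\sum_i a_i\;:\;a\in[0,1]^n,\ \ \mathbb E\operatorname{dist}(q+a\circ\sigma,K)\le\Delta\Big\}.
$$
*Let $\beta_\Delta(K)=\sup_{q\in K}\beta_\Delta(K,q)$ and $\beta(K)=\beta_1(K)$.*

Taking $a_i=\Delta/\sqrt n$ shows that $\beta_\Delta(K,q)\ge\Delta/\sqrt n$.

**Functions of signs** We identify $h:\{-1,1\}^n\to\mathbb R$ with its multilinear extension. Thus for $x\in[-1,1]^n$ we have $h(x)=\mathbb E\,h(Z)$, where $Z$ consists of independent signs with means $x_i$.

We use Borell's reverse hypercontractive inequality [7, 16]. If $H$ is positive on $\{-1,1\}^n$, $\alpha'<0<\alpha<1$, and $0\le\theta\le\sqrt{(1-\alpha)/(1-\alpha')}$, then
$$
\big(\mathbb E\,H(\theta\sigma)^{\alpha'}\big)^{1/\alpha'}\ \ge\ \big(\mathbb E\,H(\sigma)^{\alpha}\big)^{1/\alpha}. \tag{1}
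$$

**Smooth convex functions** If $G$ is convex on $\mathbb R^n$ and $\nabla G$ is $(1/\Delta)$-Lipschitz, then [6]
$$
\frac\Delta2\|\nabla G(x)-\nabla G(y)\|^2\le G(x)-G(y)-\langle\nabla G(y),x-y\rangle\le\frac{\|x-y\|^2}{2\Delta}. \tag{2}
$$

## 3 Characterization with an Exact Model

**Theorem 3.** *For every model $K\subseteq[0,1]^n$,*
$$
\varepsilon^*(K)\le1000\sqrt{\beta(K)\ln(8n)}.
$$
*Some contract achieving this bound runs in randomized polynomial time, given real arithmetic and an oracle for Euclidean projection onto $K$. Some contract achieving it, not necessarily efficient, is strictly proper.*

*If $K\subseteq[\kappa,1-\kappa]^n$ with $\kappa>0$, then also*
$$
\varepsilon^*(K)\ge\frac{\kappa}{320}\Big(\beta(K)-\frac{160}{\sqrt n}\Big).
$$

We begin with the negative direction.

### 3.1 When screening is impossible

**Proposition 4.** *Let $\kappa>0$, $q\in K\cap[\kappa,1-\kappa]^n$ and $0<\eta\le1/20$. Suppose that $\beta:=\beta_1(K,q)\ge8/(\eta\sqrt n)$. Then there is an $(\eta\kappa\beta/16)$-uninformed belief on $K$ under which the law of $Y$ is within total variation distance $\eta$ of $P_q$.*

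*Proof.* Let $a$ attain the maximum in Definition 2, and put $W=\sum_i a_i$ and $\theta=\eta\kappa/2$. Let $\pi(\sigma)$ be the projection of $q+a\circ\sigma$ onto $K$, and let $e(\sigma)$ be the distance between these two points. Define
$$
p^\circ(\sigma)=q+\theta\,a\circ\sigma,\qquad p(\sigma)=q+\theta(\pi(\sigma)-q).
$$
Then $p(\sigma)\in K$ by convexity, and $\|p-p^\circ\|=\theta e$. The belief is the law of $p(\sigma)$.

The average of $P_{p^\circ(\sigma)}$ over $\sigma$ is exactly $P_q$. Since $p_i^\circ(1-p_i^\circ)\ge\kappa/4$, bounding relative entropy by $\chi^2$ in each coordinate gives
$$
\mathrm{KL}(P_p\|P_{p^\circ})\le4\theta^2e^2/\kappa .
$$
By Pinsker's inequality, the total variation distance between $P_p$ and $P_{p^\circ}$ is at most $\theta e\sqrt{2/\kappa}\le\eta e$. As $\mathbb E\,e\le1$, the claim about the law of $Y$ follows.

Now fix any point $v$. For each $i$, one of the two values of $\sigma_i$ guarantees $|p_i^\circ-v_i|\ge\theta a_i$. The total weight $\sum a_i$ of the coordinates taking this value has mean $W/2$ and variance at most $W/4$. By Chebyshev's inequality,
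$$
\Pr\big[\|q+\theta\,a\circ\sigma-v\|_1\le\theta W/4\big]\le4/W. \tag{3}
$$
Here $4/W\le\eta$. Moreover, $e\le1/\eta$ with probability at least $1-\eta$, in which case $\|p-p^\circ\|_1\le\theta\sqrt n/\eta\le\theta W/8$. So with probability at least $1-2\eta\ge0.9$ we have $r(p,v)>\theta W/(8n)=\eta\kappa\beta/16$. □

### 3.2 When screening is possible

The converse rests on a test of a single report. We state it in enough generality to serve Section 4 as well.

**Theorem 5.** *Let $K$ be a model, $q\in K$, $1\le\Delta\le\sqrt n$ and $0<\varepsilon\le1$. Put*
$$
b=\frac{\varepsilon^2}{10^6\sqrt{\ln(8n/\Delta^2)\,\ln(2/\varepsilon)}}.
$$
*There is a randomized test of $Y$ with the following properties, where $p$ ranges over $[0,1]^n$.*

*(a) If $\operatorname{dist}(p,K)\le\Delta$ and $r(p,q)\ge\varepsilon$, the test is passed with probability at most $0.1$ under $P_p$.*

*(b) If $\beta_\Delta(K,q)\le b$ and $\|p-q\|_1\le2^{-10}\Delta^6/n^2$, the test is passed with probability at least $0.9$ under $P_p$.*

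*(c) The test uses $\mathrm{poly}(n)$ arithmetic operations and projections onto $K$.*

If $b<\Delta/\sqrt n$, then (b) is vacuous and the test may always fail. So assume $b\ge\Delta/\sqrt n$. Set
$$
\lambda=\frac{\Delta}{4bn},\qquad s=\ln\frac{8n}{\Delta^2},\qquad t=\ln\frac{160}{\varepsilon^2},\qquad \rho=\frac1{4\sqrt{(s+1)(t+1)}}.
$$
Since $s>2$, $s+1\le1.5s$ and $t+1\le9\ln(2/\varepsilon)$, we have
$$
b\le10^{-6}\varepsilon^2,\qquad\rho\le1/8,\qquad\rho\varepsilon^2/b\ge10^6/15. \tag{4}
$$

**Choosing a box** Let $L=K-q$ and
$$
f(x)=\min_y\Big\{\operatorname{dist}(y,L)+\frac{\|x-y\|^2}{2\Delta}\Big\}.
$$
This Moreau envelope [6] is convex and nonnegative. Writing $d=\operatorname{dist}(x,L)$, it equals $d^2/(2\Delta)$ for $d\le\Delta$ and $d-\Delta/2$ otherwise. In particular $f(x)\ge d-\Delta/2$. Its gradient is
$$
w(x)=\frac{x-\operatorname{proj}_L(x)}{\max\{\Delta,d\}},
$$
which has norm at most one and is $(1/\Delta)$-Lipschitz.

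Define
$$
G(a)=\mathbb E f(a\circ\sigma),\qquad F(a)=G(a)-\lambda\sum_ia_i,\qquad\zeta=\frac{\Delta^3}{128n}\le\frac\Delta{128}.
$$
The function $G$ is convex, $G(0)=0$, and $\nabla G$ is $(1/\Delta)$-Lipschitz. Alice chooses any $a\in[0,1]^n$ that minimizes $F$ over $[0,1]^n$ to within $\zeta$.

For $z\in\{-1,1\}^n$, write
$$
w_i(a\circ z)=A_i(z)+z_iD_i(z),
$$
where neither $A_i$ nor $D_i$ depends on $z_i$. The function $-A_i$ will act as the second sample of event $i$, and $D_i$ measures the resistance of $K$ in coordinate $i$.

Since $f$ is convex, $w_i$ is nondecreasing in its $i$th argument. With the Lipschitz bound, this gives, for any $a\in[0,1]^n$,
$$
0\le D_i\le1/\Delta,\qquad \partial_iG(a)=\mathbb E\,D_i(\sigma)\ge0. \tag{5}
$$
Also, $A_i^2+D_i^2$ is the average of $w_i(a\circ z)^2$ over the two values of $z_i$. If $Z$ consists of independent signs with means in $[-1/2,1/2]$, each value has probability at least $1/4$. Hence
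$$
\sum_i\mathbb E\big[A_i(Z)^2+D_i(Z)^2\big]\le2\,\mathbb E\|w(a\circ Z)\|^2\le2. \tag{6}
$$
By Jensen's inequality, $\sum_iA_i(x)^2\le2$ for all $x\in[-1/2,1/2]^n$.

The next lemma is the only place where the absence of wide boxes is used.

**Lemma 6.** *Suppose that $\beta_\Delta(K,q)\le b$, and let $m=\nabla G(a)$. Then*
$$
\sum_ia_im_i\le\Delta/2\qquad\text{and}\qquad\sum_i(\lambda-m_i)_+\le\Delta/2.
$$

*Proof.* We first show that $\sum_ia_i\le bn$. Comparison with $F(0)=0$ gives $G(a)\le\lambda\sum_ia_i+\zeta$. If $\sum_ia_i>bn$, choose $\theta\in(0,1]$ with $bn<\theta\sum_ia_i\le1.5bn$. By convexity,
$$
G(\theta a)\le\theta G(a)\le3\Delta/8+\zeta\le\Delta/2.
$$
Then $\mathbb E\operatorname{dist}(\theta a\circ\sigma,L)\le\Delta$, contradicting $\beta_\Delta(K,q)\le b$.

Let $a^*$ be an exact minimizer and $m^*=\nabla G(a^*)$. The bound just proved also applies to $a^*$, so at most $bn$ of its coordinates equal one. On every other coordinate, optimality gives $m_i^*\ge\lambda$. Since $m^*\ge0$,
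$$
\sum_i(\lambda-m_i^*)_+\le\lambda bn=\Delta/4.
$$

By (2),
$$
\zeta\ge F(a)-F(a^*)\ge\langle m^*-\lambda\mathbf 1,a-a^*\rangle+\tfrac\Delta2\|m-m^*\|^2 .
$$
The inner product is nonnegative by optimality, so both terms on the right are at most $\zeta$. Thus $\|m-m^*\|_1\le\sqrt{2n\zeta/\Delta}=\Delta/8$.

Optimality also gives $\langle m^*-\lambda\mathbf 1,a^*\rangle\le0$. Therefore $\langle m^*,a\rangle\le\lambda\sum_ia_i+\zeta\le\Delta/4+\zeta$. Replacing $m^*$ by $m$ adds at most $\Delta/8$ to each of the two sums, which proves the lemma. □

We need three further lemmas, proved in Appendix A. In each, $X$ consists of independent signs with mean vector $u\in[-1,1]^n$.

**Lemma 7.** *Let $h_1,\dots,h_n$ be functions of signs such that $h_i$ does not depend on coordinate $i$. Let $Z$ consist of independent signs with mean vector $\rho u$. Then*
$$
\mathbb E\Big(\sum_i(X_i-u_i)\,h_i(\rho X)\Big)^2\le\sum_i\mathbb E\,h_i(Z)^2 .
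$$

**Lemma 8.** *If $h:\{-1,1\}^n\to[0,1]$ and $h(\rho u)\ge e^{-s}$, then*
$$
\Pr\big[h(\rho X)\le e^{-2}h(\rho u)\big]\le e^{-t}.
$$

**Lemma 9.** *If $\|u\|_1\le2^{-10}\Delta^6/n^2$, then $\|u\|\le\Delta$ and $\sum_i|D_i(\rho u)-D_i(0)|\le\Delta/2$.*

**The test** Given $Y$, Alice draws independent signs $X_i$ with conditional means $Y_i-q_i$. Under $P_p$ these signs are independent with mean vector $u=p-q$. She computes
$$
g_i=A_i(\rho X),\qquad d_i=D_i(\rho X),\qquad S=-\sum_i(1-\rho a_i)X_i\,g_i .
$$
For $k\in\{1,2,3\}$, let $\mathcal E_k$ be the event that all of the following hold:

- **(T1)** at most $\varepsilon^2n/2$ indices have $d_i<\lambda/(15k)$;
- **(T2)** $\sum_ia_id_i\le40k\Delta$;
- **(T3)** $S\le12k\Delta$.

Bob passes if $\mathcal E_2$ holds. We analyze $\mathcal E_1$ and $\mathcal E_3$ to leave room for numerical error.

*Proof of Theorem 5.* **Part (a).** We have $\operatorname{dist}(u,L)\le\Delta$, so $f(u)\le\Delta/2$. By convexity, every sign vector $z$ satisfies
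$$
\langle w(a\circ z),\,u-a\circ z\rangle\le f(u)-f(a\circ z)\le\Delta/2 .
$$
Using $z_i^2=1$, the left side is the multilinear function
$$
\sum_i\big(u_iA_i-a_iz_iA_i+u_iz_iD_i-a_iD_i\big).
$$
The bound therefore holds throughout $[-1,1]^n$. At the point $\rho X$ it reads
$$
\sum_i\big(u_ig_i-\rho a_iX_ig_i+\rho u_iX_id_i-a_id_i\big)\le\Delta/2.
$$
Rearranging,
$$
\rho\sum_iu_i^2d_i\ \le\ S+\sum_ia_id_i+\frac\Delta2-N,\qquad\text{where }N=\sum_i(X_i-u_i)(\rho u_id_i-g_i). \tag{7}
$$

Apply Lemma 7 with $h_i=\rho u_iD_i-A_i$. By (6), $\mathbb EN^2\le4$, so $\Pr[|N|>10]\le0.04$.

Suppose that $\mathcal E_3$ holds and $|N|\le10$. The right side of (7) is then less than $167\Delta$. On the left, $\|u\|^2\ge\varepsilon^2n$, and the exceptional indices in (T1) contribute at most $\varepsilon^2n/2$ to $\|u\|^2$. Since every $d_i\ge0$, (4) gives
$$
\rho\sum_iu_i^2d_i\ge\rho\cdot\frac\lambda{45}\cdot\frac{\varepsilon^2n}2=\frac{\rho\varepsilon^2}{360\,b}\,\Delta>185\Delta .
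$$
This is a contradiction. Hence $\Pr[\mathcal E_3]\le0.04$. The argument is valid for every $a\in[0,1]^n$.

**Part (b).** Let $\bar d_i=\mathbb E\,d_i=D_i(\rho u)$. By (5), $m_i=D_i(0)$. Lemmas 6 and 9 give
$$
\sum_ia_i\bar d_i\le\Delta,\qquad\sum_i(\lambda-\bar d_i)_+\le\Delta .
$$
We bound the failure probability of each condition for $k=1$.

At most $2\Delta/\lambda=8bn\le\varepsilon^2n/4$ indices have $\bar d_i<\lambda/2$. For every other index, $\Delta\bar d_i\ge\Delta^2/(8bn)\ge e^{-s}$. Lemma 8, applied to $\Delta D_i$, then gives $\Pr[d_i<\lambda/15]\le\varepsilon^2/160$, because $2e^2<15$. By Markov's inequality, more than $\varepsilon^2n/4$ of these other indices have $d_i<\lambda/15$ with probability at most $1/40$. So (T1) fails with probability at most $1/40$.

By Markov's inequality, (T2) also fails with probability at most $1/40$.

For (T3), write
$$
S=-\sum_i(X_i-u_i)(1-\rho a_i)g_i-\sum_iu_i(1-\rho a_i)g_i .
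$$
By Lemma 7 and (6), the first sum has second moment at most $2$. Its absolute value exceeds $10$ with probability at most $1/50$. The second sum has absolute value at most $\|u\|\,\|g\|\le\sqrt2\,\Delta$. So (T3) fails with probability at most $1/50$.

Altogether, $\Pr[\mathcal E_1]\ge0.93$.

**Part (c).** The vector $\sigma\circ w(a\circ\sigma)-\lambda\mathbf 1$ is an unbiased estimate of $\nabla F(a)$ and costs one projection. Its norm is at most $2$, since $\lambda\le1/(4\sqrt n)$. After $T$ steps, averaged projected stochastic gradient descent on $[0,1]^n$ has expected error $O(\sqrt{n/T})$ [17]. As $\zeta\ge1/(128n)$, polynomially many steps find a suitable $a$ with probability $0.99$.

Given $X$, each $g_i$ and $d_i$ is the expectation of a variable in $[-1,1]$ that can be sampled with two projections. By Hoeffding's inequality, polynomially many samples estimate all of them to within $1/(400n)\le\lambda/100$, with probability $0.99$. Alice checks $\mathcal E_2$ using these estimates. When they are this accurate, $\mathcal E_1$ implies passing, and passing implies $\mathcal E_3$.

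The error probabilities in (a) and (b) are thus at most $0.05$ and $0.09$. □

*Proof of Theorem 3.* For the lower bound, apply Proposition 4 with $\eta=1/20$ to any $q$ with $\beta_1(K,q)\ge160/\sqrt n$. A report earning at least $1/2$ under $P_q$ earns at least $0.4$ under the belief constructed there. Hence $\varepsilon^*(K)\ge\kappa\beta_1(K,q)/320$. Taking the supremum over $q$ gives the stated bound.

For the upper bound, let $\varepsilon=1000\sqrt{\beta(K)\ln(8n)}$. If $\varepsilon>1$, no belief is $\varepsilon$-uninformed, and the contract $1-\|q-y\|^2/(2n)$ has all the required properties.

Otherwise, $\beta(K)\ge n^{-1/2}$ implies $\ln(2/\varepsilon)\le\ln(8n)$. So Theorem 5 with $\Delta=1$ has $b\ge\beta(K)$. Alice tests the report and pays $1$ if it passes and $-1$ if it fails. A truthful informed expert earns at least $0.8$. An $\varepsilon$-uninformed expert passes with probability at most $0.1+0.9\cdot0.1=0.19$, and so earns at most $-0.62$.

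It remains to obtain strict properness. Let $T_q(y)$ be the probability that report $q$ passes on outcome $y$. Let $\mathcal M$ be the closure of $\{(q,T_q):q\in K\}$, a compact set. Every $(q',T)\in\mathcal M$ satisfies $\mathbb E_pT\le0.1$ for all $p\in K$ with $r(p,q')>\varepsilon$.

For each $q$, choose a pair in $\mathcal M$ that maximizes $\mathbb E_qT$, and call its second component $T^q$. Set
$$
\Pi(q,y)=0.9\,(2T^q(y)-1)-0.1\,\|q-y\|^2/n .
$$
The first term is proper by construction and the second is strictly proper. An informed expert earns at least $0.62$. An $\varepsilon$-uninformed expert earns at most $0.9\cdot(-0.62)<-1/2$. □

**Remark 10.** *The test uses $Y$ only through the signs $X$. Theorem 5 therefore holds for arbitrary independent outcomes in $[0,1]$ with mean vector $p$, whose distributions are otherwise unknown.*

### 3.3 How tight the characterization is

We first give a convenient way to bound the box width.

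**Observation 11.** *For every $n\times n$ matrix $M$ with unit diagonal,*
$$
\beta(K)\le\frac1n\,\mathbb E\sup_{p\in K}\langle\sigma,Mp\rangle+\frac{\|M\|_{\mathrm{op}}}{\sqrt n}.
$$

*Proof.* Let $a$ be feasible for $\beta_1(K,q)$. Write $q+a\circ\sigma=p(\sigma)+v(\sigma)$, with $p(\sigma)\in K$ and $\mathbb E\|v\|\le1$. Then
$$
\sum_ia_i=\mathbb E\langle\sigma,M(q+a\circ\sigma)\rangle\le\mathbb E\sup_{p\in K}\langle\sigma,Mp\rangle+\sqrt n\,\|M\|_{\mathrm{op}}.\qquad\square
$$

For matched pairs, take $M$ block diagonal with blocks $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. For a linear model with orthogonal projector $H$, divide row $i$ of $I-H$ by $1-H_{ii}$. For learnable models, take $M=I$. This gives the bounds of Section 1.1.1.

**Proposition 12.** *For all sufficiently large even squares $n$ and all $\gamma\in[n^{-1/2},1/4]$, there are models in $[1/4,3/4]^n$ such that:*

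*(a) $\gamma\le\beta(K)\le2\gamma$ and $\varepsilon^*(K)\le\gamma$;*

*(b) $\gamma/8\le\beta(K)\le2\gamma$ and $\varepsilon^*(K)\ge\sqrt\gamma/12$;*

*(c) $\beta(K)\le40/\sqrt{\ln n}$ and $\varepsilon^*(K)\ge1/8$.*

The proof is in Appendix A. By (a) and (b), neither exponent of $\beta$ in Theorem 3 can be improved. For fixed $\varepsilon$, Theorem 5 shows that $\beta(K)\le c_\varepsilon/\sqrt{\ln(8n)}$ suffices for $\varepsilon$-screening. By (c), this condition is optimal up to the constant for every fixed $\varepsilon<1/8$.

## 4 Characterization without an Exact Model

We now allow errors both in Alice's model and in the informed expert's signal. As in [5], an approximately informed expert evaluates a contract by the worst case consistent with his signal. Let
$$
K^\delta=\{p\in[0,1]^n:\operatorname{dist}(p,K)\le\delta\sqrt n\}.
$$

**Definition 13.** *A contract* $(\varepsilon,\delta)$-screens *if:*

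1. *for every signal $q\in K$, some report earns at least $1/2$ under every $p\in[0,1]^n$ with $r(p,q)\le2^{-10}\delta^6$;*
2. *under every $\varepsilon$-uninformed belief on $K^\delta$, every report earns at most $-1/2$.*

*Let $\varepsilon^*_\delta(K)$ be the infimum of the $\varepsilon$ for which such a contract exists.*

**Theorem 14.** *Let $K$ be a model, $\max\{n^{-1/2},50/n\}\le\delta\le1$, and $\Delta=\delta\sqrt n$. Then*
$$
\varepsilon^*_\delta(K)\le1000\sqrt{\beta_\Delta(K)\ln(8/\delta^2)}.
$$
*If $K\subseteq[\kappa,1-\kappa]^n$ with $\kappa>0$, then also $\varepsilon^*_\delta(K)\ge\kappa\,\beta_\Delta(K)/40$.*

*Proof.* Let $\varepsilon$ be the claimed upper bound. We may assume $\varepsilon\le1$. Since $\beta_\Delta(K)\ge\delta$, we have $\ln(2/\varepsilon)\le\ln(8/\delta^2)$. Hence $b\ge\beta_\Delta(K)$ in Theorem 5. Also, $r(p,q)\le2^{-10}\delta^6$ implies $\|p-q\|_1\le2^{-10}\Delta^6/n^2$. Paying $\pm1$ according to the test gives an approximately informed expert at least $0.8$ and an $\varepsilon$-uninformed expert at most $-0.62$.

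For the lower bound, fix $q\in K$ and let $a$ attain $\beta_\Delta(K,q)$. Then $W=\sum_ia_i\ge\delta n\ge50$. Put $\theta=\kappa/10\le1/20$. The event
$$
\operatorname{dist}(q+a\circ\sigma,K)\le20\Delta
$$
has probability at least $19/20$. On this event, convexity gives $q+\theta a\circ\sigma\in K^\delta$. Let $\mu$ be the law of $q+\theta a\circ\sigma$ conditioned on the event.

Without conditioning, the law of $Y$ is exactly $P_q$. Under $\mu$ it is therefore within total variation distance $1/20$ of $P_q$. By (3), $\mu$ gives mass at most $(4/50)(20/19)<1/10$ to any $r$-ball of radius $\theta W/(4n)$.

Thus $\mu$ is $(\kappa\beta_\Delta(K,q)/40)$-uninformed. Yet an expert holding it earns at least $0.4$ by imitating the expert with signal $q$. Taking the supremum over $q$ completes the proof. □

**Remark 15.** *Our proofs use convexity of $K$, independence of the events, and the fact that $p$ is fixed before any outcome is drawn. We make no claim about non-convex models or about probabilities that react to earlier outcomes. We do not know the best exponent in the signal tolerance $\delta^6$.*

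## A Additional Lemmas and Proofs

*Proof of Lemma 7.* Expand
$$
h_i(z)=\sum_{J\not\ni i}c_{i,J}\prod_{j\in J}(z_j-\rho u_j).
$$
Then
$$
\sum_i(X_i-u_i)h_i(\rho X)=\sum_{I\ne\emptyset}\rho^{|I|-1}\Big(\sum_{i\in I}c_{i,I\setminus\{i\}}\Big)\prod_{j\in I}(X_j-u_j).
$$
The products for distinct sets $I$ are orthogonal. By Cauchy–Schwarz, the second moment is at most
$$
\sum_{I\neq\emptyset}|I|\,\rho^{2|I|-2}\sum_{i\in I}c_{i,I\setminus\{i\}}^2\prod_{j\in I}(1-u_j^2).
$$
Since $|I|\rho^{2|I|-2}\le1$, this is at most
$$
\sum_i\sum_{J\not\ni i}c_{i,J}^2\prod_{j\in J}(1-\rho^2u_j^2)=\sum_i\mathbb E\,h_i(Z)^2.\qquad\square
$$

*Proof of Lemma 8.* As $h$ is nonnegative and not identically zero, it is positive on $(-1,1)^n$. Let $H(z)=h(\rho u+z/2)$. This function is multilinear, takes values in $(0,1]$, and satisfies $\mathbb EH(\sigma)=h(\rho u)$.

The function $y\mapsto h(\rho u+\rho y)^{-t}$ is convex in each coordinate on $[-2,2]^n$. Each $X_i-u_i$ has mean zero and lies in $[-2,2]$. Replacing these variables one at a time by $2\sigma_i$ can only increase the expectation. Hence
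$$
\mathbb E\,h(\rho X)^{-t}\le\mathbb E\,h(\rho u+2\rho\sigma)^{-t}=\mathbb E\,H(4\rho\sigma)^{-t}.
$$

Apply (1) with $\alpha=s/(s+1)$, $\alpha'=-t$ and $\theta=4\rho$. Since $H^\alpha\ge H$,
$$
\big(\mathbb E\,H(4\rho\sigma)^{-t}\big)^{-1/t}\ge h(\rho u)^{1+1/s}\ge h(\rho u)/e .
$$
Thus $\mathbb E\,h(\rho X)^{-t}\le(h(\rho u)/e)^{-t}$, and Markov's inequality gives the claim. □

*Proof of Lemma 9.* Let $\omega=\|u\|_1^{1/2}$. Then $\|u\|\le\omega\le\Delta^3/(32n)\le\Delta/32$, which proves the first claim.

Let $Z$ consist of independent signs with mean vector $\rho u$, and define the convex function $G_u(x)=\mathbb Ef(x\circ Z)$. Couple $Z$ and $\sigma$ so that $\Pr[Z_i\ne\sigma_i]=\rho|u_i|/2$. Since $f$ is $1$-Lipschitz, every $x\in[-2,2]^n$ satisfies
$$
|G_u(x)-G(x)|\le\big(\mathbb E\|x\circ(Z-\sigma)\|^2\big)^{1/2}\le\sqrt{8\rho\|u\|_1}\le\omega .
$$

Let $\tau=\Delta^2/(4n)\le1/4$ and $v\in[-1,1]^n$. By convexity of $G_u$ and by (2),
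$$
\tau\langle\nabla G_u(a),v\rangle\le G_u(a+\tau v)-G_u(a)\le2\omega+\tau\langle\nabla G(a),v\rangle+\frac{\tau^2n}{2\Delta}.
$$
Maximizing over $v$ gives
$$
\|\nabla G_u(a)-\nabla G(a)\|_1\le\frac{2\omega}\tau+\frac{\tau n}{2\Delta}\le\frac\Delta4+\frac\Delta8 .
$$

Finally, $\partial_iG(a)=D_i(0)$ and $\partial_iG_u(a)=D_i(\rho u)+\rho u_iA_i(\rho u)$. By Cauchy–Schwarz and (6),
$$
\sum_i|\rho u_iA_i(\rho u)|\le\sqrt2\,\rho\|u\|\le\Delta/32.
$$
The three contributions sum to less than $\Delta/2$. □

*Proof of Proposition 12.* Write $p=\frac12\mathbf 1+u$.

**(a)** Let $K=\{p:|u_i|\le\gamma\text{ for all }i\}$. Clearly $\beta(K)\ge\gamma$, and Observation 11 with $M=I$ gives $\beta(K)\le2\gamma$. Every point of $K$ is within $r$-distance $\gamma$ of the center. So no belief is $\gamma$-uninformed, and $\varepsilon^*(K)\le\gamma$.

**(b)** Let $\tau=1/(\gamma\sqrt n)\le1$ and
$$
K=\{p\in[1/4,3/4]^n:u_{2j}=\tau u_{2j-1}\text{ for all }j\}.
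$$
The box at the center with half-widths $\gamma/4$ on odd coordinates and zero on even ones shows that $\beta(K)\ge\gamma/8$. Let $M$ have diagonal blocks $\left(\begin{smallmatrix}1&-1/\tau\\-\tau&1\end{smallmatrix}\right)$. Then $Mp$ is constant on $K$ and $\|M\|_{\mathrm{op}}\le2/\tau$, so $\beta(K)\le2\gamma$.

Consider the belief on $K$ given by $u_{2j-1}=\sigma_j\sqrt\gamma/4$. Fix any report. With probability tending to one, uniformly in the report, more than $n/8$ odd coordinates differ from it by at least $\sqrt\gamma/4$. So the belief is $(\sqrt\gamma/12)$-uninformed for large $n$.

Under this belief the pairs of outcomes are independent. Written as signs $(y,y')$, each pair has density $1+\tau\gamma yy'/4$ with respect to the uniform law. The $\chi^2$-divergence of $Y$ from the uniform law is therefore
$$
\Big(1+\frac1{16n}\Big)^{n/2}-1\le e^{1/32}-1,
$$
and the total variation distance is below $0.1$. By imitating the expert who knows that $u=0$, Bob earns at least $0.3$.

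**(c)** Write $n=k^2$ and split the coordinates into $k$ blocks of length $k$. Let
$$
K=\Big\{p\in[1/4,3/4]^n:\ \Big|\sum_{i\in B}u_i\Big|\le2\sqrt k\text{ for every block }B\Big\}.
$$

Define a belief independently in each block. Set $u_i=\sigma_i/4$ until the running sum first reaches absolute value at least $\sqrt k$, and set the remaining $u_i$ to zero. The resulting point lies in $K$. The $u_i$ are martingale differences, so $\mathbb E\prod_{i\in J}u_i=0$ for every nonempty $J$. Hence $Y$ is exactly uniform, as it is when $u=0$.

By Kolmogorov's maximal inequality, each $u_i$ is nonzero with probability at least $15/16$. Given that it is nonzero, its sign is uniform. For any fixed report, the fraction of coordinates that differ from it by at least $1/4$ thus has mean at least $15/32$. Its variance is at most $1/(4k)$, by independence of the blocks. For large $k$ this fraction exceeds $1/4$ with probability at least $0.9$. So the belief is $(1/8)$-uninformed, and $\varepsilon^*(K)\ge1/8$.

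Now let $q\in K$, and let $a\in[0,1]^n$ have average $\bar a\ge40/\sqrt{\ln n}$. At least $\bar ak/2$ blocks satisfy $\sum_{i\in B}a_i\ge\bar ak/2$. For such a block, let $E_B$ be the event $\sum_{i\in B}a_i\sigma_i\ge5\sqrt k$.

Tilt the signs in the block to have mean $\theta=20/(\bar a\sqrt k)$, which is below one for large $n$. The sum then has mean at least $10\sqrt k$ and variance at most $k$, so $E_B$ has tilted probability at least $24/25$. The likelihood ratio has second moment $(1+\theta^2)^k$. By Cauchy–Schwarz,
$$
\Pr[E_B]\ge(24/25)^2(1+\theta^2)^{-k}\ge0.9\,e^{-400/\bar a^2}\ge0.9\,k^{-1/2}.
$$

These events are independent, and the expected number that occur is at least $0.45\,\bar a\sqrt k$, which tends to infinity. When $E_B$ occurs, $q+a\circ\sigma$ violates the constraint of block $B$ by at least $\sqrt k$. That block then contributes at least one to the squared distance from $K$. Hence $\mathbb E\operatorname{dist}(q+a\circ\sigma,K)>1$ for large $n$, uniformly in $q$ and $a$. It follows that $\beta(K)\le40/\sqrt{\ln n}$. □
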